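# A Nearly Sharp Lower Bound for Incremental Condition Estimation by Triangular Solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block rank-revealing QR algorithm of Bischof and Hansen estimates the smallest singular value of every leading submatrix of a triangular matrix $R$, and it spends one backsolve on each submatrix beyond the estimated rank. We determine how far the number of solves can be reduced if all the estimates must be reliable. Let $R$ have order $n$ and condition number at most $\kappa$, and let its off-diagonal part be accessed only through solves, products, and similar substitution passes. We show that estimating all $n$ values within a factor $\alpha\ge10$ requires $\lfloor c\min\{\sqrt n,\log_2\kappa\}/\alpha^4\rfloor$ passes in the worst case, even for adaptive randomized algorithms. We then give a randomized algorithm that attains this bound in exact arithmetic, up to logarithmic factors. For unrestricted $\kappa$, one correct digit therefore costs about $\sqrt n$ solves, and the best factor attainable with polylogarithmically many solves is $n^{1/8+o(1)}$.

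**Key words.** incremental condition estimation, rank-revealing QR factorization, triangular solves, lower bound.

**AMS subject classification.** 65F35, 65F25, 68Q17.

## 1 Introduction

Incremental condition estimation (ICE) [3] is a standard device for following the smallest singular value of a triangular factor as the factor grows. It is used for rank decisions in QR factorizations and least-squares solvers. Variants and comparisons can be found in [6,7].

We first state the task. Let $R\in\mathbb R^{n\times n}$, $n\ge2$, be nonsingular and upper triangular, and put
$$R_k=R(1:k,1:k),\qquad \mu_k=\sigma_{\min}(R_k).$$
We call estimates $\delta_1,\dots,\delta_n$ *$\alpha$-accurate* if
$$\mu_k\le\delta_k\le\alpha\mu_k,\qquad k=1,\dots,n. \tag{1}$$

Bischof and Hansen [4] build a block rank-revealing QR (RRQR) algorithm on such estimates. They run ICE and then perform one backsolve for each $k$ beyond the estimated rank. This gives an approximate nullvector of $R_k$ and an improved $\delta_k$, which they report to be correct to one digit in experiments. Their analysis treats the estimates as exact, and they measure their savings largely in triangular solves. We ask how many solves are needed to guarantee (1).

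For a single $k$, inverse iteration from a random vector gives a constant factor with $O(\log n)$ solves [9]. Since the $\mu_k$ are monotone, bisection gives all of them with $O((1+\log\kappa)\log^2n)$ solves, where $\kappa$ bounds the condition number of $R$. A similar dependence on the dynamic range appears in the work of Adil and Saranurak [1] on monotone sequences of semidefinite matrices. Alternatively, the sketch of Andoni and Nguyen [2] gives (1) for $\alpha\ge10$ with $O(n/\alpha^4+\log n)$ solves. For unrestricted $\kappa$, these methods need on the order of $n$ solves for one digit, and they give a factor of about $n^{1/4}$ at polylogarithmic cost.

The closest lower bounds that we know concern a single norm. Li and Woodruff [11] showed that the sketch of [2] is optimal among nonadaptive linear sketches. For adaptive matrix-vector products, Simchowitz, El Alaoui, and Recht [13] proved a logarithmic lower bound, and the power method shows that a single norm can give no more.

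In this paper we show that, for $\alpha\ge10$ and up to a factor $O(\log^{10}n)$, the worst-case number of solves is
$$1+\frac{\min\{\sqrt n,\ \log_2\kappa\}}{\alpha^4}. \tag{2}$$
Hence the estimates do not require a backsolve for every submatrix, but for unrestricted $\kappa$ the count cannot be brought below the order $\sqrt n$ at one-digit accuracy. We also show that, for unrestricted $\kappa$, no saving is possible if the singular vectors themselves are wanted.

The lower bound counts passes over a fixed $R$. It does not apply to methods that read entries freely or refactor a permuted matrix. It concerns the whole sequence (1), since a single threshold crossing can be located approximately by bisection. Our algorithm needs all of $R$ in advance and serves to show that (2) is the right order. We make no claim for its practical speed.

Section 2 defines the cost model and states the results. Section 3 constructs the matrices for the lower bound. Section 4 describes a block algorithm that shares solves among many submatrices, and Section 5 analyzes it. Section 6 contains our conclusions.

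## 2 Counting Passes over the Triangular Factor

In this section we define a unit of work that covers both triangular solves and ICE.

A *forward sweep* builds a vector $x$ in the order $j=1,\dots,n$. At step $j$ the algorithm is told $\sum_{i<j}r_{ij}x_i$. It may then multiply $(x_1,\dots,x_{j-1})$ by any scalar and choose any $x_j$. A *backward sweep* does the same in the order $i=n,\dots,1$, with the sums $\sum_{j>i}r_{ij}x_j$. The diagonal of $R$, random numbers, and all other computation are free, and arithmetic is exact.

A solve or a product with any $R_k$ or $R_k^T$ is one sweep. So is a solve with a modified diagonal, a solve whose right-hand side is chosen on the fly, or a complete run of ICE.

Unmarked norms are 2-norms. We say that $R$ is *column pivoted* if $|r_{ii}|\ge\|R(i:j,j)\|$ for all $i<j$, and we write
$$\nu=\min\{\sqrt n,\log_2\kappa\}.$$

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $\alpha\ge2$ and $\kappa\ge2$. Suppose that a randomized algorithm uses at most $q$ sweeps and returns $\alpha$-accurate estimates with probability at least $2/3$, for every column pivoted $R$ of order $n$ and condition number at most $\kappa$. Then $q\ge\lfloor c\nu/\alpha^4\rfloor$.*

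**Theorem 2** *Let $\alpha\ge10$. There is a randomized algorithm that accesses $R$ only through solves with $R$ and $R^T$ and has the following property. For every $R$ of order $n$ and condition number at most $\kappa$, with probability at least $1-1/n$, it returns $\alpha$-accurate estimates after $O((1+\nu/\alpha^4)\log^{10}n)$ solves.*

Our lower bounds use matrices of the form
$$R=\begin{pmatrix}I&C\\0&D\end{pmatrix},\qquad D\text{ diagonal}. \tag{3}$$
We call $x\mapsto C^Tx$ a *left query* and $y\mapsto Cy$ a *right query*. A matrix or vector is *Gaussian* if its entries are independent standard normal variables. Part (b) below is the usual conditioning argument for adaptive products; see, for example, [13].

**Lemma 3** *(a) A sweep over (3) can be simulated by one query to $C$.*

*(b) Let a deterministic algorithm query a Gaussian matrix $G$. Let $P_X$ and $P_Y$ be the orthogonal projectors onto the complements of its left and right queries so far. Conditionally on the answers, $P_XGP_Y$ is distributed as $P_XG'P_Y$ with an independent Gaussian $G'$.*

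**Proof.** A forward sweep is told only zeros within the first block. If $x$ is the vector that it has built on leaving this block, every later sum is a known multiple of an entry of $C^Tx$. Backward sweeps are analogous, and this proves (a).

For (b), use induction. Given the past, the next query is fixed. It reveals an orthogonal projection of the Gaussian array $P_XGP_Y$, and the complementary projection is independent of what is revealed. □

As a first application we consider the vectors computed in step 5 of the algorithm in [4], which uses one backsolve per vector.

**Theorem 4** *Let $1\le d\le n/2$ and $\alpha\ge1$. Suppose that for every nonsingular $R$, with probability at least $2/3$, an algorithm returns unit vectors $y_k$ with $\|R_ky_k\|\le\alpha\mu_k$ for $k=n-d+1,\dots,n$. Then it uses at least $d$ sweeps in the worst case.*

**Proof.** In (3), let $C$ be $(n-d)\times d$ Gaussian and let $D=\operatorname{diag}(\eta,\eta^2,\dots,\eta^d)$ with $0<\eta<1$. Choose $K$ so that $\|C\|\le K$ with probability at least $2/3$, and suppose that this event occurs and the algorithm succeeds.

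For $k=n-d+j$, write $y_k=(a;b)$ with $b\in\mathbb R^j$. Since $\mu_k\le\eta^j$, we have
$$\|b(1:j-1)\|\le\alpha\eta,\qquad \|a+b_jC(:,j)\|\le\alpha\eta(1+K).$$
For small $\eta$, the condition $\|y_k\|=1$ forces $|b_j|\ge1/(2+2K)$. Hence $-a/b_j$ approximates $C(:,j)$ within $2\alpha\eta(1+K)^2$, and the output determines $C$ within $O(\eta)$.

After fewer than $d$ queries, there are unit vectors $x$ and $y$ orthogonal to all left and all right queries, respectively. By Lemma 3, $x^TCy$ is standard normal given the answers and the algorithm's random numbers. The success probability is therefore at most $1/3+O(\eta)$, which is less than $2/3$ for small $\eta$. □

We shall use the following published inequalities.

- **(F1)** [5] If $G$ is $a\times b$ Gaussian and $x\ge0$, then $\Pr(\|G\|>\sqrt a+\sqrt b+x)\le e^{-x^2/2}$.
- **(F2)** [10] If $M$ is fixed and $\Omega$ is Gaussian with $\ell$ columns, then $\|M\Omega\|_F^2/\ell$ is within a factor $\sqrt2$ of $\|M\|_F^2$, except with probability $2e^{-c'\ell}$. Here $c'>0$ is absolute.
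- **(F3)** [14] If the $A_t$ are symmetric $n\times n$ matrices with $\|\sum A_t^2\|\le1$ and the $\varepsilon_t$ are independent random signs, then $\Pr(\|\sum\varepsilon_tA_t\|\ge x)\le2ne^{-x^2/2}$.
- **(F4)** [14] If the $X_i$ are independent, centered, symmetric $n\times n$ matrices with $\|X_i\|\le L$ and $\|\sum\mathbb EX_i^2\|\le V$, then $\Pr(\|\sum X_i\|\ge x)\le2n\exp(-x^2/(2V+2Lx/3))$.
- **(F5)** [12] If $A,W\succeq0$ and $p\ge1$, then $\operatorname{tr}\big((A^{1/2}WA^{1/2})^p\big)\le\operatorname{tr}(A^pW^p)$.

## 3 Triangular Matrices That Require Many Solves

In this section we prove Theorem 1. We hide a rank-one term in one of $s$ Gaussian blocks, all of which have the same range $\mathbb R^s$. A left query must use one vector for all blocks, and a right query returns only the sum of their responses. We show that

1. left queries alone do not detect the hidden term;
2. they also do not allow a right query to be aimed at it; and
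3. right queries that are not aimed at it carry almost no information.

The second point rests on the following lemma.

**Lemma 5** *Let $A\succeq0$ be $s\times s$ with $\|A\|<s$, and let $\zeta$ have density proportional to $\exp(\zeta^TA\zeta/2)$ on the unit sphere. Then $\|\mathbb E\zeta\zeta^T\|\le1/(s-\|A\|)$.*

**Proof.** We may take $A=\operatorname{diag}(a_i)$. By symmetry, $\mathbb E\zeta\zeta^T=\operatorname{diag}(m_i)$, and $\sum m_i=1$. The rotational derivative $(\zeta_i\partial_j-\zeta_j\partial_i)f$ of a smooth function integrates to zero over the sphere. Taking $f=\zeta_i\zeta_j\exp(\zeta^TA\zeta/2)$ gives
$$m_i-m_j=(a_i-a_j)\,\mathbb E\zeta_i^2\zeta_j^2\le a_i\,\mathbb E\zeta_i^2\zeta_j^2 .$$
Summing over $j$ yields $sm_i-1\le a_im_i$. □

Let $G=(G_1,\dots,G_s)$ be an $s\times s^2$ Gaussian matrix with square blocks, and let $u\in\mathbb R^s$ be Gaussian. Let $t$ be uniform in $\{1,\dots,s\}$, and let $v\in\mathbb R^{s^2}$ be a uniformly distributed unit vector supported on block $t$. We take $G$, $u$, and $(t,v)$ to be independent.

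**Theorem 6** *Let $\beta\ge1$, $q\ge1$, and $\epsilon=q\beta^4/s$. If $\epsilon$ is at most a sufficiently small absolute constant, then for every algorithm making at most $q$ queries to $C$, the output distributions for*
$$C=G\qquad\text{and}\qquad C=G+\beta uv^T \tag{4}$$
*have total variation distance at most $1/4$.*

**Proof.** We write $o(1)$ for a quantity bounded by a function of $\epsilon$ alone that tends to zero with $\epsilon$. Note that $s\ge q/\epsilon$. We may fix the algorithm's random numbers. After orthogonalizing and adding queries, we may assume that it makes $q$ orthonormal left queries $x_i$ and $q$ orthonormal right queries $y_i$, in an adaptive order.

The only part of $C^Tx_i$ that is not already known is $P_YC^Tx_i$, and the only new part of $Cy_i$ is $P_XCy_i$. Apply Lemma 3(b) with $u$ and $v$ fixed. It shows that the new parts can be simulated by projecting the answers
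$$z_i=a\,(x_i^Tu)\,v+g_i,\qquad z_i'=b\,(y_i^Tv)\,u+h_i, \tag{5}$$
where the $g_i$ and $h_i$ are independent Gaussian vectors. The two cases in (4) correspond to $a=b=0$ and $a=b=\beta$.

Let $P_{ab}$ denote the experiment (5). We compare $P_{00}$ and $P_{\beta\beta}$ through the intermediate experiment $P_{\beta0}$.

*Step 1: left queries do not detect the hidden term.* Consider $P_{\beta0}$, and put $\xi_i=x_i^Tu$. Given $v$ and all the noise vectors, $x_i$ is a function of $\xi_1,\dots,\xi_{i-1}$ and is orthogonal to the earlier left queries. Hence $\xi\in\mathbb R^q$ is Gaussian and independent of $v$ and the noise. The matrix with rows $z_i^T$ is therefore
$$Z=(Z_1,\dots,Z_s)=\Gamma+\beta\xi v^T,$$
where $\Gamma$ is Gaussian and $\Gamma$, $\xi$, $v$, and $h=(h_i)$ are independent. Under $P_{00}$ we have $Z=\Gamma$. In both experiments, all queries and answers are the same functions of $(Z,h)$.

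It follows that the distance between the answers under $P_{00}$ and $P_{\beta0}$ is at most $\Delta$. Here $\Delta$ is the distance between a $q\times s$ Gaussian matrix $W$ and $W+\beta\xi\zeta^T$, with $\zeta$ uniform on the unit sphere of $\mathbb R^s$.

We bound $\Delta$ by the second moment method, as in [11]. Condition on $\|\xi\|=r$, and put $\eta=\beta^2r^2/\sqrt{qs}$. The second moment of the likelihood ratio is the mean of $e^{\langle S,S'\rangle}$ over two independent copies $S,S'$ of the shift. This equals $\mathbb E\exp(\beta^2r^2\omega\omega')$, where $\omega$ and $\omega'$ are first coordinates of independent uniform unit vectors in $\mathbb R^q$ and $\mathbb R^s$.

The odd moments of $\omega$ and $\omega'$ vanish, and their even moments are at most those of $N(0,1/q)$ and $N(0,1/s)$. For $\eta^2\le1/2$, the second moment is thus at most $(1-\eta^2)^{-1/2}\le1+\eta^2$, and the conditional distance is at most $\eta/2$. For larger $\eta$, the distance is at most $1\le\sqrt2\eta$. Averaging over $r$ gives
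$$\Delta\le\sqrt2\,\beta^2\sqrt{q/s}=\sqrt{2\epsilon}. \tag{6}$$

*Step 2: right queries are not aimed at $v$.* For fixed $\zeta$, the likelihood ratio of a shifted block with respect to a Gaussian block is
$$L_\zeta(W)=(1+\beta^2)^{-q/2}\exp\big(\theta\|W\zeta\|^2/2\big),\qquad\theta=\frac{\beta^2}{1+\beta^2}.$$
Put $L(W)=\mathbb E_\zeta L_\zeta(W)$ and $K(W)=\mathbb E_\zeta[\zeta\zeta^TL_\zeta(W)]$. Call $W$ *regular* if
$$L(W)\le2\qquad\text{and}\qquad\|W\|^2\le s\Big(1+\frac1{2\beta^2}\Big).$$
For regular $W$ we have $s-\theta\|W\|^2\ge s/(2+2\beta^2)$. Lemma 5 with $A=\theta W^TW$ then gives
$$\|K(W)\|\le\frac{4(1+\beta^2)}{s}\le\frac{8\beta^2}{s}. \tag{7}$$

For Gaussian $W$ we have $\Pr(L>2)\le\mathbb E(L-1)_+=\Delta$. Moreover,
$$\sqrt{s\Big(1+\frac1{2\beta^2}\Big)}\ge\sqrt s+\frac{\sqrt s}{5\beta^2}=\sqrt s+\frac{\sqrt q}{5\sqrt\epsilon},$$
so (F1) shows that the norm condition fails with probability $o(1)$. By (6), the shifted block $Z_t$ is also regular with probability $1-o(1)$.

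Each right query $y=y(Z,h)$ is a unit vector, with blocks $y^{(j)}$. Conditioning on $t=j$, changing measure to $P_{00}$, and using (7), we obtain
$$\mathbb E_{\beta0}\big[(y^Tv)^2;\ Z_t\text{ regular}\big]
=\frac1s\sum_{j=1}^s\mathbb E_{00}\big[y^{(j)T}K(Z_j)\,y^{(j)};\ Z_j\text{ regular}\big]\le\frac{8\beta^2}{s^2}.$$

Put $d_i=\beta(y_i^Tv)u$ and $\mathcal E=\sum_i\|d_i\|^2$. The event that $Z_t$ is regular and $\|u\|^2\le4s$ has probability $1-o(1)$. The expectation of $\mathcal E$ over this event is at most $4s\beta^2\cdot q\cdot8\beta^2/s^2=32\epsilon$. Markov's inequality gives
$$P_{\beta0}(\mathcal E>\sqrt\epsilon)=o(1). \tag{8}$$

*Step 3: the right queries carry little information.* Consider the joint law of $(u,v)$ and all answers. Its likelihood ratio under $P_{\beta\beta}$ with respect to $P_{\beta0}$ is
$$\exp(\mathcal M-\mathcal E/2),\qquad \mathcal M=\sum_id_i^Tz_i'.$$
Under $P_{\beta0}$, the vector $z_i'$ is Gaussian and independent of $u$, $v$, and the earlier answers, and these determine $d_i$.

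Let $\mathcal M'$ retain only those terms of $\mathcal M$ for which $\sum_{j\le i}\|d_j\|^2\le\sqrt\epsilon$. Its terms are martingale differences, so $\mathbb E\mathcal M'^2\le\sqrt\epsilon$. Also $\mathcal M'=\mathcal M$ when $\mathcal E\le\sqrt\epsilon$. Since $(1-e^x)_+\le|x|$, the distance between the two joint laws is
$$\mathbb E_{\beta0}\big(1-e^{\mathcal M-\mathcal E/2}\big)_+\le P_{\beta0}(\mathcal E>\sqrt\epsilon)+\epsilon^{1/4}+\tfrac12\sqrt\epsilon=o(1)$$
by (8). Together with (6), this proves the theorem. □

We now grade the blocks so that each of them determines one of the $\mu_k$.

**Proof of Theorem 1.** Put $q_0=\lfloor c\nu/\alpha^4\rfloor$, and suppose that $q<q_0$. Then $q_0\ge1$ and $\nu\ge1/c$. Let $s=\lfloor\nu/2\rfloor$ and $\beta=15\alpha$. For small $c$ we have $s\ge\nu/4$, so $\epsilon=q_0\beta^4/s\le4\cdot15^4c$ is as small as we wish.

Take $C$ from (4), and let $\bar C$ be $C$ padded with zeros to $n-s^2$ rows. Define
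$$R=\begin{pmatrix}I&\bar C/(4\sqrt s)\\0&D\end{pmatrix},\qquad D=\operatorname{diag}(2^{-1}I_s,\dots,2^{-s}I_s).$$
For small $\epsilon$ we have $s\ge4$ and $\beta\le\sqrt s/2$. With probability at least $0.99$ we also have
$$\max_j\|G_j\|\le3\sqrt s,\qquad\tfrac12\sqrt s\le\|u\|\le2\sqrt s,\qquad\|v\|_\infty\le\frac1{8\beta}. \tag{9}$$
The first two conditions follow from (F1) and (F2). By the fourth moments of $v$, the third fails with probability at most $3(8\beta)^4/s\le3\cdot8^4\epsilon$.

Assume (9). We first check that $R$ is admissible in both cases of (4). Every column of $C/(4\sqrt s)$ has norm at most $13/16$, and $(13/16)^2+1/4<1$, so $R$ is column pivoted. Furthermore, $\|C\|/(4\sqrt s)\le\frac34\sqrt s+\frac12\beta\le\sqrt s$. Hence
$$\|R\|\,\|R^{-1}\|\le(1+\sqrt s)^22^s\le4^s\le\kappa .$$

Let $k_j=n-s^2+js$. The $j$th of the last $s$ block columns of $R^{-1}$ has the nonzero blocks $-2^jC_j/(4\sqrt s)$ and $2^jI_s$. If $C=G$, then for every $j$,
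$$\mu_{k_j}^{-2}\le1+\frac{25}{16}\sum_{i=1}^j4^i<\Big(\frac32\,2^j\Big)^2 .$$
If $C=G+\beta uv^T$, then
$$\mu_{k_t}^{-1}\ge2^t\,\frac{\beta/2-3}{4}\ge\frac32\,\alpha\,2^t.$$

Thus, for $\alpha$-accurate estimates, the inequality $1/\delta_{k_j}\ge\frac32\,2^j$ holds for some $j$ in the second case and for no $j$ in the first. This test is correct with probability at least $0.99\cdot\frac23=0.66$ in each case. Its two output distributions are therefore at distance at least $0.32$. By Lemma 3(a) it uses at most $q_0$ queries, which contradicts Theorem 6. □

## 4 A Block Algorithm for Estimating Many Norms at Once

In this section we describe the main component of the algorithm of Theorem 2. Put $B=R^{-1}$, so that a product with $B$ or $B^T$ is one solve. Since $B$ is upper triangular,
$$1/\mu_k=\|B(:,1:k)\|.$$
In Section 5 we reduce the estimation of these nested norms to that of the norms of *disjoint* column blocks of $B$.

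Let $M_1,\dots,M_g$ be such blocks, and put $H_t=M_tM_t^T$. Separate power iterations would cost about $g\log n$ solves. We instead use polylogarithmically many solves for all $g$ blocks together, and we accept a factor of order $g^{1/4}$.

The algorithm keeps a set $\mathcal A$ of active blocks with weights $w_t$, and it controls the matrix
$$\Psi=\sum_{t\in\mathcal A}w_tH_t^2 . \tag{10}$$
As long as $\|\Psi\|\le1$, each weight certifies the upper bound $\|M_t\|^4\le1/w_t$. We increase the weights slowly. A block is retired when it accounts for a share of order $1/g$ of the dominant part of $\Psi$, and this certifies a lower bound of order $1/(gw_t)$. Multiplicative updates with a Schatten-norm potential are known from packing semidefinite programs, and our iteration is modeled on that of Jambulapati, Li, and Tian [8].

The obstacle here is that applying $\Psi$ term by term costs $4g$ solves. A linear combination of the $H_t$, however, has the form $B\Theta B^T$ with $\Theta$ diagonal, and it costs two solves. For independent random signs $\varepsilon_t$ we have
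$$S=\sum_{t\in\mathcal A}\varepsilon_t\sqrt{w_t}\,H_t,\qquad\mathbb ES^2=\Psi . \tag{11}$$
Thus a short average of such squares can replace $\Psi$. Working with $H_t^2$ in place of $H_t$ is what gives the fourth power of $\alpha$ in (2).

The algorithm is shown in Figure 1. Its parameters are the odd integer $p$ with $\log_2n<p\le\log_2n+2$, the number $\ell=\lceil c_0\log n\rceil$ for a large absolute constant $c_0$, and $m=36p^2\ell^2$.

> 1. Use (F2) to find $f_t$ with $\|M_t\|_F^2\le f_t\le2\|M_t\|_F^2$ for all $t$.
> 2. Set $\mathcal A\leftarrow\{1,\dots,g\}$ and $w_t\leftarrow1/(gf_t^2)$.
> 3. **repeat**
> 4. &emsp;Draw independent copies $S_1,\dots,S_m$ of (11), and define the operator $\Phi=\frac1m\sum_iS_i^2+\frac1{2p}I$.
> 5. &emsp;Draw $n\times\ell$ Gaussian matrices $\Omega,\Omega'$. Compute $U=\Phi^{(p-1)/2}\Omega$, $B^TU$, and $B^T\Omega'$.
> 6. &emsp;For $t\in\mathcal A$, set $\hat\omega_t\leftarrow w_t\ell^{-2}\|(M_t^T\Omega')^T(M_t^TU)\|_F^2$.
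> 7. &emsp;Remove from $\mathcal A$ each $t$ with $\hat\omega_t\ge1/(4g)$, and output $e_t=(120\,g\,w_t)^{-1/4}$ for it.
> 8. &emsp;For $t\in\mathcal A$, set $w_t\leftarrow2^{1/p}w_t$.
> 9. **until** $\mathcal A=\emptyset$

Figure 1: Simultaneous estimation of the norms of $g$ disjoint column blocks.

## 5 Analysis of the Block Algorithm

In this section we prove Theorem 2. We show that

1. the algorithm in Figure 1 handles a small number of blocks of any width;
2. a sketch handles any number of narrow blocks; and
3. the nested problem reduces to $O(\log^2n)$ problems with disjoint blocks.

All random numbers are drawn afresh for each call and each iteration. The proof uses $n^{O(1)}$ events, each of which fails with conditional probability at most $2ne^{-c''\ell}$ for an absolute $c''>0$. For large $c_0$, they all hold with probability at least $1-1/n$. The phrase "with high probability" refers to these events.

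**Lemma 7** *With high probability, the algorithm in Figure 1 stops after $O(\log^8n)$ solves, and $e_t\le\|M_t\|\le4g^{1/4}e_t$ for all $t$.*

**Proof.** We show that at the start of every iteration
$$\operatorname{tr}\Psi^p\le1. \tag{12}$$
This holds initially, because $\operatorname{tr}\Psi\le\sum_tw_t\|M_t\|_F^4\le1$. Note that (12) implies $\|\Psi\|\le1$ and $w_t\|M_t\|^4\le1$ for every active $t$.

Assume (12). We first show that with high probability
$$\Psi\preceq\Phi\preceq\Psi+I/p. \tag{13}$$
We always have $\|S_i\|\le g\le n$. By (F3), $\|S_i\|^2\le\ell$ except with probability $2ne^{-\ell/2}$. Let $Y_i=S_i^2$ if $\|S_i\|^2\le\ell$, and let $Y_i=0$ otherwise. Then
$$\|\mathbb EY_i-\Psi\|\le2n^3e^{-\ell/2}\le\frac1{4p},\qquad\|Y_i-\mathbb EY_i\|\le\ell,\qquad\mathbb EY_i^2\preceq\ell\Psi\preceq\ell I .$$
Apply (F4) with $L=\ell$, $V=m\ell$, and $x=m/(4p)$. It shows that the average of the $Y_i$ is within $1/(4p)$ of its mean, except with probability $2ne^{-\ell}$. Hence $\|\frac1m\sum S_i^2-\Psi\|\le1/(2p)$ with high probability, which gives (13).

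Two applications of (F2) show that $\hat\omega_t$ is within a factor 2 of
$$\omega_t=w_t\|H_t\Phi^{(p-1)/2}\|_F^2=w_t\operatorname{tr}(\Phi^{p-1}H_t^2).$$
Let $\Psi'$ be the sum (10) over the blocks that survive step 7. Each of them has $\omega_t\le1/(2g)$. By (13), the matrix $W=\Phi^{-1/2}\Psi'\Phi^{-1/2}$ satisfies $0\preceq W\preceq I$. Therefore (F5) gives
$$\operatorname{tr}\Psi'^p\le\operatorname{tr}(\Phi^pW^p)\le\operatorname{tr}(\Phi^pW)=\operatorname{tr}(\Phi^{p-1}\Psi')\le\tfrac12 .$$
Step 8 doubles this trace, so (12) is preserved.

Now consider a block that is removed. By (12) and (13), the Schatten $p$-norm of $\Phi$ is at most $1+n^{1/p}/p\le1+2/p$. Hölder's inequality then gives
$$\operatorname{tr}\Phi^{p-1}\le n^{1/p}(1+2/p)^{p-1}\le2\exp(2)<15 .$$
It follows that $1/(8g)\le\omega_t\le15w_t\|M_t\|^4$. Together with $w_t\|M_t\|^4\le1$, this yields
$$e_t^4\le\|M_t\|^4\le120\,g\,e_t^4,$$
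which implies the stated accuracy.

Initially $w_t\|M_t\|^4\ge1/(4n^3)$, and this quantity never exceeds 1. Hence there are at most $1+p\log_2(4n^3)=O(\log^2n)$ iterations. A product with $\Phi$ costs $4m$ solves, so an iteration costs $O(\ell pm)=O(\log^6n)$ solves. Step 1 costs $\ell$ solves with $R^T$, and step 6 costs none. □

For narrow blocks we use a form of the two-sided sketch of Andoni and Nguyen [2]. We include the short proof.

**Lemma 8** *Let $d\ge q\ge\ell$. With $2q$ solves one obtains, for all members $M$ of a family of disjoint blocks of at most $d$ columns each, estimates $e$ that with high probability satisfy $e\le\|M\|\le6(d/q)^{1/4}e$.*

**Proof.** Draw $n\times q$ Gaussian matrices $X$ and $X'$. From $B^TX$ and $B^TX'$ we can form $N=\|X^TMM^TX'\|$ for every block.

Put $F=X^TMM^T$. The matrix $MM^T$ has rank at most $d$, and $F$ has rank at most $q$. Using (F1) for the upper bounds, and (F2) on a leading singular vector for the lower bounds, we find
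$$\tfrac12\sqrt q\,\|M\|^2\le\|F\|\le3\sqrt d\,\|M\|^2,\qquad\tfrac12\sqrt q\,\|F\|\le N\le3\sqrt q\,\|F\|.$$
Take $e=N^{1/2}/(3(qd)^{1/4})$. □

Since disjoint blocks cannot be both numerous and wide, the two lemmas together cover every case.

**Theorem 9** *Let $\gamma\ge6$, and let $M_1,\dots,M_T$ be disjoint column blocks of $B$. With high probability, $O((1+\min\{\sqrt n,T\}/\gamma^4)\log^8n)$ solves give estimates with $e_t\le\|M_t\|\le\gamma e_t$ for all $t$.*

**Proof.** Put $g=\lfloor(\gamma/6)^4\rfloor\ge1$. If $T\le\sqrt n$, apply Lemma 7 to $\lceil T/g\rceil$ groups of at most $g$ blocks.

Otherwise, treat in this way only the blocks with more than $\sqrt n$ columns, of which there are fewer than $\sqrt n$. Apply Lemma 8 to the others, with $q=\ell+\lceil\sqrt n/g\rceil$ and $d=gq$. □

It remains to pass from disjoint blocks to nested ones.

**Proof of Theorem 2.** By (F2), $\ell$ solves give numbers $f_j$ with $\|B(:,j)\|^2\le f_j\le2\|B(:,j)\|^2$. Put $F_k=\sum_{j\le k}f_j$ and $\Lambda=8n$. Then
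$$\frac{F_k}{2n}\le\mu_k^{-2}\le F_k. \tag{14}$$
For each integer $i$, let *segment* $i$ be the interval of indices $k$ with $\Lambda^i\le F_k<\Lambda^{i+1}$. Since $F_n/F_1\le2n\kappa^2$, at most $3+\log_2\kappa$ segments are nonempty.

Fix a nonempty segment $i$, and let $a$ be the first index with $F_a\ge\Lambda^{i-1}$. For $k$ in the segment, put $h(k)=\|B(:,a:k)\|$. The omitted columns have squared Frobenius norm at most
$$F_{a-1}<\Lambda^{i-1}\le F_k/(8n)\le\mu_k^{-2}/4 .$$
With (14), this gives
$$h(k)\le\frac1{\mu_k}\le\frac2{\sqrt3}\,h(k),\qquad\Lambda^{i-1}\le h(k)^2\le\Lambda^{i+1}. \tag{15}$$
The columns $a:k$ lie in segments $i-1$ and $i$. Hence blocks that belong to different segments of equal parity are disjoint. Two applications of Theorem 9, with $\gamma=0.6\alpha$, therefore estimate $h$ at one chosen index in every segment.

In segment $i$, consider the $O(\log n)$ levels
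$$\lambda=\Lambda^{(i-1)/2}(4/3)^j,\qquad0\le j\le\log_{4/3}\Lambda .$$
Let $e$ be an estimate of $h(k)$. If $\gamma e<\lambda$, then $h(k)<\lambda$, and otherwise $h(k)\ge\lambda/\gamma$. Since $h$ is nondecreasing, bisection with this test finds an index $k_\lambda$, possibly one past the end of the segment, such that within the segment
$$h(k)<\lambda\quad\text{for }k<k_\lambda,\qquad h(k)\ge\lambda/\gamma\quad\text{for }k\ge k_\lambda. \tag{16}$$
We run the bisections of all segments side by side. This takes $O(\log^2n)$ applications of Theorem 9 with $T\le3+\log_2\kappa$, which is the stated number of solves.

Finally, let $\lambda(k)$ be the largest level with $k_\lambda\le k$, and put $\delta_k=\gamma/\lambda(k)$. By (15), some level lies in $(\frac34h(k),h(k)]$, and by (16) this level has $k_\lambda\le k$. Hence $\lambda(k)$ exists and exceeds $\frac34h(k)$. From (15) and (16) we conclude that
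$$\frac1{\delta_k}\le h(k)\le\frac1{\mu_k}\le\frac2{\sqrt3}\cdot\frac43\cdot\frac{\gamma}{\delta_k}\le\frac\alpha{\delta_k}.$$
This is (1). □

## 6 Conclusions

We have determined, up to logarithmic factors, the number of sweeps needed to estimate the smallest singular values of all leading submatrices within a factor $\alpha\ge10$. The lower bound allows adaptive and randomized choices, and it holds for column pivoted factors.

For unrestricted condition numbers, the two kinds of information used in the block RRQR algorithm of [4] have different costs. Accurate vectors for $d\le n/2$ leading submatrices require $d$ sweeps in the worst case. One-digit values for all $n$ submatrices can be had for about $\sqrt n$ solves, and that order is necessary. Any extension of ICE that uses only polylogarithmically many sweeps must err by a factor $n^{1/8-o(1)}$ on some matrix. By Theorem 2, such matrices are necessarily very ill conditioned.

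We do not know how many of the logarithmic factors in Theorem 2 are needed, or whether a bound like Theorem 1 holds when arbitrary linear functionals of $R$ may be evaluated.
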